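# ON THE NUMBER OF STATIONARY SOLUTIONS OF PERTURBED NONLINEAR POSITIVE SEMIDEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask into how many stationary solutions a stationary solution of a nonlinear positive semidefinite program can split when the objective and the equality constraints are perturbed in the $C^2$ norm. For programs with one semidefinite matrix variable of any order, and with no constraint qualification, we prove that either at most four appear, or arbitrarily small perturbations produce infinitely many. The bound is three under the Mangasarian-Fromovitz condition, and two under linear independence and transversality. All three bounds are attained. Under the Mangasarian-Fromovitz condition we also characterize the finite case by Jacobians and Hessians.

**Keywords:** Nonlinear programming, semidefinite programming, stability, bifurcation

## 1. Introduction

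This section fixes the notation, states the question and proves two preliminary lemmas.

- $S(n)$, $S_+(n)$: the real symmetric and the positive semidefinite $n\times n$ matrices,
- $A\bullet B=\operatorname{tr}AB$, $\ t(n)=n(n+1)/2$, $\ s^+=\max\{s,0\}$,
- $S(E)$: the symmetric matrices with image in the subspace $E$,
- $B_{EF}$: the block of $B$ belonging to subspaces $E,F$; we say that $B$ *vanishes on* $E$ if $B_{EE}=O$,
- $H(u)=H(u,u)$ for a symmetric bilinear form $H$; its *index* is its number of negative eigenvalues.

We study the following program with $C^2$ data:

$$\mathbf{Pro}(f,h):\qquad \text{minimize } f(X)\quad\text{subject to}\quad X\in S_+(n),\quad h_i(X)=0\ \ (i=1,\dots,\ell).$$

A feasible $X$ is a *stationary solution* if $Df(X)+\sum\lambda_iDh_i(X)=Y$ for some $\lambda$ and some $Y\in S_+(n)$ with $XY=O$. We use two constraint qualifications, both of which require the $Dh_i(X)$ to be linearly independent. The Mangasarian-Fromovitz condition (MFCQ) requires in addition a matrix orthogonal to them that is positive definite on $\operatorname{Ker}X$. The stronger LICQ condition requires in addition that $\{h=0\}$ be transversal at $X$ to the manifold of matrices having the rank of $X$.

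Kojima [5] called a stationary solution strongly stable if every small $C^2$ perturbation has exactly one stationary solution nearby. He characterized this property under MFCQ for finitely many scalar constraints. Matsumoto [8] gave a sufficient condition for $\mathbf{Pro}(f,h)$ under LICQ, and pursued algebraic criteria in [9]. Sun [12] characterized strong regularity at local minimizers, Ma and Sun [7] proved it equivalent to the Aubin property without assuming optimality, and Bao et al. [1] related it to regularity along strata. These works concern uniqueness. Counting and finiteness results are known for linear complementarity problems [6, 10], their semidefinite version [3], and generic one-parameter families of classical programs [4].

We ask what remains when "exactly one" in Kojima's definition is replaced by "finitely many".

**Definition 1.1.** Let $\bar X$ be a stationary solution. A *perturbation sequence* is a sequence $(f_j,h_j)$ converging to $(f,h)$ in the $C^2$ norm on a fixed ball around $\bar X$. The *multiplicity* $\mu$ of $\bar X$ is the supremum of the integers $q$ such that, along some perturbation sequence, the $j$-th program has $q$ distinct stationary solutions, all tending to $\bar X$. We say that $\bar X$ *splits infinitely* if, along some perturbation sequence, the $j$-th program has infinitely many stationary solutions within $1/j$ of $\bar X$.

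Classical programs have arbitrarily large finite multiplicities. For $-|x|^2$ on the orthant of $\mathbf R^n$, a small perturbation has at most one stationary solution near $0$ in the relative interior of each face, and adding $\varepsilon\sum x_i$ produces all $2^n$.

For the semidefinite cone the answer does not grow with $n$. **Unless $\bar X$ splits infinitely, $\mu\le4$. The bound improves to $3$ under MFCQ and to $2$ under LICQ, and each bound is attained** (Theorems 2.3 and 3.1, Example 3.7). The multipliers need not be unique, and those of the perturbed solutions may diverge.

We borrow three ideas: constancy of the index from [5], limits of normalized differences of two solutions from [8], and the Schur complement reduction with its curvature term from [2, 11]. The reduction leads to the program

$$\mathbf P:\qquad \text{minimize } f(x)\quad\text{subject to}\quad G(x)\in S_+(m),\quad g(x)=0\qquad(x\in\mathbf R^d),$$

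where $G(0)=O$, $g(0)=0$ and $Dg(0)=0$. A feasible $x$ is stationary if $Df=DG^*Y+Dg^*\lambda$ at $x$, with $Y\in S_+(m)$ and $YG(x)=O$. Definition 1.1 applies to $\mathbf P$, with $f,G,g$ all perturbed.

**Lemma 1.2.** *To each stationary solution $\bar X$ corresponds a program $\mathbf P$ whose stationary solution $0$ has the same multiplicity, and splits infinitely exactly when $\bar X$ does. MFCQ means that $g$ is absent and $\operatorname{Im}DG(0)$ contains a positive definite matrix. LICQ means that $g$ is absent and $DG(0)$ is onto. Every $\mathbf P$ with $0$ stationary arises in this way.*

*Proof:* Rotate so that $\bar X=\operatorname{diag}(\bar X_{11},O)$ with $\bar X_{11}$ positive definite, and put $\Sigma(X)=X_{22}-X_{21}X_{11}^{-1}X_{12}$. In the local coordinates $(X_{11},X_{21},\Sigma)$ the cone is given by $\Sigma\in S_+(m)$. Write $h=(h^1,h^2)$, where the gradients of $h^1$ at $\bar X$ form a basis of the span of all the gradients. Choose an affine map $\pi$ with $\pi\bar X=0$ that restricts to a chart of $\{h^1=0\}$. Express $f,\Sigma,h^2$ in this chart to obtain $f,G,g$. Stationary solutions and constraint qualifications correspond as stated.

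By the implicit function theorem, a perturbation sequence of $\mathbf{Pro}(f,h)$ gives one of $\mathbf P$. Conversely, let $(\delta f,\delta G,\delta g)$ be a small perturbation of $\mathbf P$. The map $\Theta(X)=X+\operatorname{diag}(O,\delta G(\pi X))$ is $C^2$-close to the identity, and $\Sigma\circ\Theta=\Sigma+\delta G\circ\pi$. Hence $(f+\delta f\circ\pi,\ h^1,\ h^2+\delta g\circ\pi)\circ\Theta^{-1}$ realizes this perturbation.

For the last assertion put $x_i=X_{ii}-1$ $(i\le d)$, and impose $X=\operatorname{diag}(1+x_1,\dots,1+x_d,G(x))$ and $g(x)=0$. ∎

**Lemma 1.3.** *Consider a program of the form $\mathbf P$ in which $0$ is only assumed feasible. Put*
$$F=\operatorname{Ker}G(0),\quad E=F^\perp,\quad \Gamma=G_{FF}-G_{FE}G_{EE}^{-1}G_{EF},\quad\Phi=(\Gamma,g).$$
*Let $\theta\in\{0,1\}$ and $y=(Y,\lambda)$, where $Y\in S(F)$ is positive definite on $F$ and $(\theta,y)\ne0$. Put $L=\theta f-y\cdot\Phi$. Suppose that at $0$, for some $u\ne0$,*
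$$DL=0,\quad D\Phi\,u=0,\quad D^2\Phi(u,u)\in\operatorname{Im}D\Phi,\quad D^2L(u,\cdot)\in\operatorname{Im}D\Phi^*.$$
*Then there are arbitrarily small $C^2$ perturbations with infinitely many stationary solutions tending to $0$. If $\theta=1$, these can be taken on one level of the objective, with multipliers tending to $y$.*

*Proof:* Let $|u|=1$. The hypotheses give curves $x(s)=su+s^2z$ and $y(s)=y+s\dot y$ along which
$$\Phi=o(s^2),\qquad \theta Df-y(s)\cdot D\Phi=o(s).$$
If $\theta=1$, then also $f(x(s))-f(0)=o(s^2)$, because $D^2L(u,u)=0$.

For $s=4^{-i}$ with $i\ge i_0$, the balls of radius $s/4$ around $x(s)$ are disjoint. A change of value by $o(s^2)$ and of gradient by $o(s)$ at the center is produced by a function supported in the ball with $C^2$ norm $o(1)$. The sum of such functions is $C^2$, and is small when $i_0$ is large. We change $\Gamma$ by changing $G_{FF}$.

In this way we arrange $\Phi=0$ at each center. If $\theta=1$, we also arrange $f=f(0)$ and $Df=y(s)\cdot D\Phi$ there. If $\theta=0$, we change $D\Phi$ so that $s^2Df=y(s)\cdot D\Phi$. The centers are then stationary, since a multiplier $Y$ for $\Gamma$ gives the multiplier $MYM^T$ for $G$, where $M=\binom{-G_{EE}^{-1}G_{EF}}{I}$. ∎

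## 2. Multiplicity of Stationary Solutions under the Mangasarian-Fromovitz Condition

In this section $g$ is absent and $0$ is stationary. We assume MFCQ only where stated, since the lemmas are needed again in Section 3. Put
$$A=DG(0),\quad b=Df(0),\quad K=\operatorname{Ker}A,\quad N=\operatorname{Ker}A^*,$$
$$\Lambda=\{Y\in S_+(m):A^*Y=b\},\qquad H_Y=D^2f(0)-Y\bullet D^2G(0).$$
For $Y\in S_+(m)$ write $Z=\operatorname{Ker}Y$ and $k=\dim Z$. For subspaces $E\subset Z$ put
$$U_Y=\{u:Au\in S(Z)\},\qquad N(E)=\{B\in N:B\text{ vanishes on }E\},$$
$$T^-(E)=\{u:Au\in S(E)\},\qquad T^+(E)=\{u\in U_Y:Au\text{ vanishes on }E^\perp\}.$$
Then $T^-(E)\subset T^+(E)$. Both spaces increase with $E$, from $K$ at $E=0$ to $U_Y$ at $E=Z$.

**Definition 2.1.** A multiplier $Y\in\Lambda$ is *uniform* if there are integers $i(0),\dots,i(k)$ such that, for every $E\subset Z$, $H_Y$ is nonsingular of index $i(\dim E)$ on both $T^-(E)$ and $T^+(E)$. It *jumps at* $p$ if $i(p+1)>i(p)$.

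**Condition 2.2.** One of the following holds.

(a) $N=0$, and the unique multiplier is uniform.

(b) $\dim N=1$, $\Lambda$ contains a positive definite matrix, and every extreme point of $\Lambda$ is uniform without a jump. If $\dim K\ge2$, the forms $H_Y$ $(Y\in\Lambda)$ are all positive definite or all negative definite on $K$.

(c) $H_Y$ is positive definite on $U_Y$ for every extreme point $Y$ of $\Lambda$.

(d) $\Lambda=\{Y\}$, where $Y$ is uniform with $i(0)=0$ and jumps at some $p$, and $N(E)=0$ whenever $\dim E=p+1$.

**Theorem 2.3.** *Under MFCQ the following are equivalent: (i) $0$ does not split infinitely; (ii) Condition 2.2 holds; (iii) $\mu\le3$. In this case $\mu\le2$ unless (b) holds with $K\ne0$; in particular, $\mu\le2$ under LICQ.*

The proof needs several lemmas. We often use the following elementary fact.

$(*)$ If $H$ is nonsingular with the same index on $V\subset V'$, then it is positive definite on the $H$-orthogonal complement of $V$ in $V'$. Hence it is nonsingular with that index on every intermediate subspace.

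**Definition 2.4.** A multiplier $Y$ is *tame* if there is no perturbation sequence whose $j$-th program has infinitely many stationary solutions that lie on one level of its objective, are within $1/j$ of $0$, and have multipliers within $1/j$ of $Y$.

If $0$ does not split infinitely, all multipliers are tame.

**Lemma 2.5.** *Let $Y\in\Lambda$ be tame.*

*(i) If $N=0$, then $H_Y$ is nonsingular on $K$. If $N\ne0$ and $d>t(m)$, it is definite on $K$.*

*(ii) Let $1\le p\le k$. Assume either that $d>t(m-p)$, or that $Y$ is extreme and one of $d\ge2$ and MFCQ holds. Then $H_Y$ is nonsingular with a common index $i(p)$ on all $T^\pm(E)$ with $\dim E=p$. If $N(E)\ne0$ for one such $E$, then $i(p)=0$.*

*Proof:* First let $0\le p\le k$ and $d>t(m-p)$. Consider the quadruples $(X',Y',A',H')$ whose components are within $\varepsilon$ of $(O,Y,A,H_Y)$ and which satisfy the following for some $p$-dimensional $E\subset Z$, with $F=E^\perp$:

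- $X'$ and $Y'-Y$ are positive semidefinite with images $E$ and $Z\cap F$;
- the map $A'_{FF}:\mathbf R^d\to S(F)$ is onto.

By adding polynomials with coefficients $O(\varepsilon)$ to $f$ and $G$, we make these the constraint value, multiplier, Jacobian and Lagrangian Hessian at $0$. On $T=\operatorname{Ker}A'_{FF}$ the Hessian of $f-Y'\bullet\Gamma$ is
$$q(u)=H'(u)+2Y'\bullet\big((A'u)X'^{\dagger}(A'u)\big),$$
where $\dagger$ denotes the pseudoinverse. If $q$ is singular on $T$, Lemma 1.3 applies with $\theta=1$. So by tameness $q$ is always nonsingular when $\varepsilon$ is small.

The quadruples form a connected set. Indeed the pairs $(X',Y')$ do, and for each pair the excluded maps $A'$ have codimension at least $d-t(m-p)+1\ge2$. Hence $q$ has a constant index $i(p)$.

Fix $E$. Let $n_-$ be the index of $H_Y$ on $T^-(E)$, let $n_0\ge n_-$ be its number of nonpositive eigenvalues on $T^+(E)$, and let $\nu=\dim N(E)$. We claim that
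$$\min\{n_0,\ d-t(m-p)\}\ \le\ i(p)=(n_--\nu)^+\ \le\ (d-t(m)+t(p))^+.\tag{1}$$

For the first inequality, let $H_Y\le0$ on a subspace $V\subset T^+(E)$ with $\dim V\le d-t(m-p)$. We can choose $A'=A$ on $V$, and $H'$ negative definite on $V$. Fix $X'$ and let $Y'\to Y$. Since $(Au)Y=O$ on $V$, the form $q$ tends to $H'$ there. Thus $\dim V\le i(p)$.

For the rest, note that $A$ modulo $S(E)$ has kernel $T^-(E)$ and corank $\nu$. Choose $V\subset T^-(E)$ of dimension
$$(\dim T^-(E)-\nu)^+=(d-t(m)+t(p))^+$$
on which $H_Y$ has index $(n_--\nu)^+$. A generic $A'$ with $A'V\subset S(E)$ has $A'^{-1}(S(E))=V$ and has $A'_{FF}$ onto. Choose $H'$ nonsingular on $V$ with the same index as $H_Y$. Fix $Y'$ and let $X'=\xi I_E$ with $\xi\downarrow0$. The second term of $q$ is $\xi^{-1}$ times a positive semidefinite form on $T$ with null space $V$. So $i(p)$ is the index of $H'$ on $V$, which proves (1).

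For $p=0$ we have $d-t(m)=\dim K-\nu$. If $\nu=0$, (1) gives $n_0=n_-$. If $\nu>0$, it gives $n_0=0$ or $n_-=\dim K$. This proves (i), the case $N=0$, $d=t(m)$ being trivial.

For $0<p<m$ the last member of (1) is less than $d-t(m-p)$, and for $p=m$ we have $n_0\le d$. In both cases the minimum in (1) is $n_0$. Hence $n_-\le n_0\le i(p)=(n_--\nu)^+$, which gives (ii).

Finally let $Y$ be extreme, $p\ge1$ and $d\le t(m-p)$. We show that $H_Y$ is positive definite on $T^+(E)$. Extremality means that $A_{FF}$ is onto for $F=\operatorname{Im}Y$. So $U_Y=0$ if $d\le t(m-k)$. Otherwise let $p_*$ be least with $d>t(m-p_*)$, so that $p<p_*\le k$. If $p_*<m$, then $d\le t(m-p_*+1)$ gives
$$d-t(m)+t(p_*)\le1-(m-p_*)(p_*-1)\le0.$$
Thus $i(p_*)=0$, and the claim follows because $T^+$ is increasing. If $p_*=m$, then $d=1$. By MFCQ every $Au$ with $u\ne0$ is then definite, so $T^+(E)=0$. ∎

**Lemma 2.6.** *A uniform multiplier jumps at most once, and by one. If it jumps at $p$, every $(p+1)$-dimensional $E\subset Z$ is the image of a positive semidefinite matrix $Au$.*

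*Proof:* Write $H=H_Y$. Passing to the $H$-orthogonal complement $U$ of $K$ in $U_Y$, we may assume $i(0)=0$. If $0\ne v\in E$ and $E'=E\cap v^\perp$, then
$$T^-(E')\subset\{u\in T^-(E):v^T(Au)v=0\}\subset T^+(E').\tag{2}$$
So $i$ increases in steps of at most one. Let the first jump be at $p$, and let $\dim E=p+1$. If $0\ne u\in T^-(E)$ and $H(u)\le0$, then (2) shows that $Au$ is definite on $E$. This proves the last assertion.

Suppose that $i$ takes the value $2$. Replace $Z$ by a subspace $E$ of least dimension with $i(\dim E)=2$, and $U$ by $T^-(E)$. Uniformity is preserved by $(*)$, and now $i(k-1)=1$ and $i(k)=2$. For $0\ne v\in Z$ define $w_v\in U$ by $H(w_v,u)=v^T(Au)v$. Its $H$-orthogonal complement is $T^+(Z\cap v^\perp)$, which is nonsingular of index one. Hence $H(w_v)<0$. Put
$$C=\{0\ne u\in U:\ H(u)\le0,\ \ Au\text{ is positive semidefinite and singular on }Z\}.$$

Choose $u_0\in C$ with $H(u_0)<0$, and an oriented negative definite plane $\Pi$ containing $u_0$. Let $\pi$ be the $H$-orthogonal projection onto $\Pi$. If $u\in C$ and $0\ne v\in Z\cap\operatorname{Ker}Au$, then $u$ and $w_v$ are $H$-orthogonal and span a plane on which $H\le0$. Since $H$ is positive definite on $\operatorname{Ker}\pi$, the number
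$$s(u)=\operatorname{sign}\det(\pi u,\pi w_v)$$
is nonzero. It is independent of $v$, because $w_{-v}=w_v$ and projective spaces are connected. By compactness of the unit sphere of $Z$, it is locally constant on $C$.

*The function $s$ is constant.* For $p+1\le\dim E\le k-1$, the set $\{0\ne u\in T^-(E):H(u)\le0\}$ consists of two opposite convex cones. If $\dim E=p+1$, exactly one of them lies in $C$, and $s$ takes a single value on it. By compactness this value is locally constant in $E$, hence constant on the Grassmannian.

Now let $u\in C$ have $\operatorname{Im}Au=E$ with $\dim E>p+1$. The cone containing $u$ also contains some $u'\in T^-(E')$ with $E'$ a hyperplane of $E$. Move from $u$ towards $u'$ until the matrix first becomes singular on $E$. This path stays in $C$ and lowers the rank. By repetition we reach rank $p+1$, the least rank in $C$.

*The function $s$ is not constant.* Let $0\ne u_1\in\Pi$ be $H$-orthogonal to $u_0$. For $0\ne v\in Z\cap\operatorname{Ker}Au_0$, the vector $\pi w_v$ is a nonzero multiple of $u_1$. So $Au_1$ is definite on $Z\cap\operatorname{Ker}Au_0$, and some $z\in\Pi$ has $Az$ positive definite on $Z$.

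Let $u_2=z-\tau u_0$, with $\tau>0$ least such that $Au_2$ is singular on $Z$. Then $u_2\in C$. For nonzero null vectors $v_0,v_2\in Z$ of $Au_0,Au_2$ we have
$$H(w_{v_0},u_0)=0<H(w_{v_0},u_2),\qquad H(w_{v_2},u_2)=0<H(w_{v_2},u_0).$$
In the Euclidean plane $(\Pi,-H)$ this gives $s(u_0)=-\operatorname{sign}\det(u_0,u_2)$ and $s(u_2)=-\operatorname{sign}\det(u_2,u_0)$. These signs are opposite, a contradiction. ∎

**Proposition 2.7.** *Suppose that all multipliers are tame, and that $d\ge2$ or MFCQ holds. If $N=0$, then (a) holds. If $\dim N=1$ and $\Lambda$ contains a positive definite matrix, then (b) holds. Otherwise (c) or (d) holds, and the kernel of every singular $Y\in\Lambda$ contains a line $E$ with $N(E)\ne0$.*

*Proof:* The first case is Lemma 2.5. In the other cases extreme points are singular.

In the second case let $Y$ be extreme and $Y^\circ\in\Lambda$ positive definite. Every $Au$ is orthogonal to $Y^\circ-Y$, which is positive definite on $Z$. So for $u\in U_Y$ the matrix $Au$ is zero or indefinite, and $T^-(E)=K$ for lines $E$. Thus $Y$ is uniform by Lemma 2.5(ii), and has no jump by Lemma 2.6. If $\dim K\ge2$, then $d>t(m)$. Lemma 2.5(i) and the connectedness of $\Lambda$ complete (b).

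In the third case the line $E$ clearly exists if $\dim N\ge2$. If $N=\mathbf RW$ and there were no such line, $W$ would be definite on $Z$, and one of $Y\pm\varepsilon W$ would be positive definite. Hence every extreme $Y$ has $i(1)=0$, and so is uniform with $i(0)=0$. If none jumps, (c) holds.

If an extreme $Y$ jumps at $p$, then $N(E)=0$ for $\dim E=p+1$. Take $Au$ positive semidefinite with image $E$. Every $Y'\in\Lambda$ has $Y'\bullet Au=Y\bullet Au=0$, so $Y'-Y\in N(E)=0$. Thus (d) holds. ∎

We turn to counting. Put
$$\Lambda^\infty=\{W\in N\cap S_+(m):\operatorname{tr}W=1\},\qquad H^\infty_W=-W\bullet D^2G(0).$$
By separation, $\Lambda^\infty$ is empty exactly when MFCQ holds.

**Definition 2.8.** Fix a perturbation sequence $(f_j,G_j)$. A *branch* is a sequence $x_j\to0$ of stationary solutions, together with $X_j=G_j(x_j)$, $\theta_j>0$ and $Y_j\in S_+(m)$ such that
$$\theta_jDf_j(x_j)=DG_j(x_j)^*Y_j,\qquad X_jY_j=O.$$
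It is *finite* if $\theta_j=1$ and $Y_j\to\bar Y\in\Lambda$; then we put $H=H_{\bar Y}$. It is *infinite* if $\theta_j\to0$, $\operatorname{tr}Y_j=1$ and $Y_j\to\bar Y\in\Lambda^\infty$; then we put $H=H^\infty_{\bar Y}$. We call $\bar Y$ the *limit* of the branch. Distinct branches are required to have distinct $x_j$ for every $j$.

We omit $j$ and pass to subsequences freely. Thus every branch is finite or infinite, bounded quantities converge, and ranks and the order of objective values are fixed. Bounding $\mu$ means bounding the number of distinct branches. The spaces $Z$ and $T^\pm$ now refer to $\bar Y$.

For two branches $x,x'$ put $r=|x'-x|$ and $u=\lim(x'-x)/r$. Taylor expansion of the Lagrangian of the first branch gives
$$\theta\,(f(x')-f(x))=Y\bullet X'+\tfrac12r^2H(u)+o(r^2).\tag{3}$$

**Lemma 2.9.** *(i) If $f(x')\le f(x)$, then $u\in U_{\bar Y}$ and $H(u)\le0$. Hence at most one branch has $H$ positive definite on $U_{\bar Y}$.*

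*(ii) Let the two branches be of the same kind, with the same limit. Let $(w,B,\beta)\ne0$ be the limit of the normalized difference $(x'-x,\,Y'-Y,\,\theta'-\theta)$. Then $w\in\mathbf Ru\subset U_{\bar Y}$, $H(u)\le0$, and*
$$H(w,\cdot)+\beta b=A^*B.\tag{4}$$
*Here $\beta=0$ for finite branches and $\operatorname{tr}B=0$ for infinite ones.*

*(iii) In (ii), if $X,X'$ have rank at most $p\le k$, then $u\in T^+(E)$ for some $p$-dimensional $E\subset Z$. If they have rank at least $q$, then $B$ vanishes on some $q$-dimensional $E\subset Z$.*

*Proof:* (i) By (3), $H(u)\le0$ and $0\le Y\bullet X'=O(r^2)$. Therefore
$$\|(X'-X)Y\|^2=\|X'Y\|^2\le\|X'\|\,\|Y\|\,(Y\bullet X')=o(r^2),$$
and so $(Au)\bar Y=O$.

(ii) Apply (i) to the branch with the larger objective value, and subtract the two stationarity equations.

(iii) A form with at most $p$ positive and at most $p$ negative eigenvalues vanishes on a subspace of codimension $p$. In the first case this applies to $Au=\lim(X'-X)/r$ on $Z$. In the second, $Y'-Y$ is nonnegative on $\operatorname{Im}X$ and nonpositive on $\operatorname{Im}X'$, and these spaces converge to subspaces of $Z$. So $B_{ZZ}$ has at most $k-q$ eigenvalues of each sign. ∎

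**Lemma 2.10.** *Let $\bar Y\in\Lambda$ be uniform, and consider finite branches with limit $\bar Y$.*

*(i) If $i(q)=i(k)$ and $N(E)=0$ whenever $\dim E=q$, then at most one has $\operatorname{rank}X\ge q$.*

*(ii) If $i(p)=i(0)$, and $i(0)=0$ or $N=0$, then at most one has $\operatorname{rank}X\le p$.*

*Proof:* Suppose there are two, and take $E$ from Lemma 2.9(iii). In (i), $w$ is $H$-orthogonal to $T^-(E)$ by (4). So $w=0$ by $(*)$, and then $B\in N(E)=0$, a contradiction.

In (ii), $u\in T^+(E)$ and $H(u)\le0$, which is impossible if $i(0)=0$. If $N=0$, note that $w$ is $H$-orthogonal to $K$. So $w=0$ by $(*)$, and again $B=O$. ∎

**Lemma 2.11.** *Assume (b), and let $N=\mathbf RW$.*

*(i) A finite branch with $X\ne O$ has an extreme point of $\Lambda$ as its limit. Each extreme point is the limit of at most one such branch.*

*(ii) If $K=0$, or if the forms $H$ of all branches are definite on $K$ with one sign, then at most one branch has $X=O$.*

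*(iii) Let $K=\mathbf Re$ and $\gamma=W\bullet D^2G(0)(e,e)\ne0$. Then at most two branches have $X=O$. If there are two, $\gamma>0$, and $Y_1\in\Lambda\subset Y_1+\mathbf R_+W$, then no finite branch with $X\ne O$ has limit $Y_1$.*

*Proof:* (i) The singular members of $\Lambda$ are its extreme points, and $W$ is definite on their kernels. Apply Lemma 2.10(i) with $q=1$.

(ii) Two such branches give $u\in K$. By (3), used in both orders, $f(x')-f(x)$ and its negative would have the same strict sign.

(iii) Let $|e|=\|W\|=1$. Since $\operatorname{Im}A=W^\perp$, the $W^\perp$-component of $G_j(x)$ and $\tau=e\cdot x$ are local coordinates, uniformly in $j$. Let $c_j(\tau)$ be the curve on which that component vanishes, and write $G_j(c_j(\tau))=\rho_j(\tau)W$. Then $\rho_j\to\rho$ in $C^2$, with $\rho(0)=\rho'(0)=0$ and $\rho''(0)=\gamma$. So $\rho_j$ has at most two zeros near $0$.

For the last assertion, let $x^1,x^2$ have $X=O$, and suppose that $x$ is a finite branch with $X\ne O$ and limit $Y_1$. Let $\tau_1,\tau_2,\tau$ be their last coordinates. We have $|x-c_j(\tau)|=O(\|X\|)$, and so
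$$W\bullet X=\rho_j(\tau)+o(\|X\|).$$
Moreover $Y_1\bullet X=(Y_1-Y)\bullet X=o(\|X\|)$, and $Y_1+sW$ is positive definite for some $s>0$. Hence $\rho_j(\tau)>0$ and $\|X\|=O(\rho_j(\tau))$. By convexity of $\rho_j$, the point $\tau$ does not lie between $\tau_1$ and $\tau_2$.

Let $a\in\{1,2\}$. Since $\rho_j(\tau)=o(|\tau_a-\tau|)$, we have $x^a-x=(\tau_a-\tau)(e+o(1))$. Put $M=Y^a/\theta^a-Y$ and $\sigma=W\bullet M$. Stationarity at $x$ and $x^a$ gives
$$DG_j(x^a)^*M=(\tau_a-\tau)\big(H_{Y_1}(e,\cdot)+o(1)\big).$$
Evaluating on $c_j'(\tau_a)$ yields
$$\sigma\rho_j'(\tau_a)=(\tau_a-\tau)\big(H_{Y_1}(e)+o(1)\big).\tag{5}$$
Here $H_{Y_1}(e)\ne0$ and $\rho_j'(\tau_a)\to0$. Thus $\tau_a-\tau=o(|\sigma|)$, and the preceding equation gives $M/\|M\|\to\pm W$. Now $M$ is nonnegative on $\operatorname{Ker}Y\ne0$, and $W$ is positive definite on $\operatorname{Ker}Y_1$. So $\sigma>0$.

By (5), $\rho_j'(\tau_1)$ and $\rho_j'(\tau_2)$ have the same sign. This is impossible at the two zeros of a strictly convex function. ∎

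*Proof of Theorem 2.3:* Proposition 2.7 shows that (i) implies (ii), and clearly (iii) implies (i). Assume (ii). All branches are finite.

Under (a) or (d), Lemmas 2.6 and 2.10 give $\mu\le2$. Take $q=p+1$ if there is a jump at $p$, and $q=0$ if there is none.

Under (c), write $Y\in\Lambda$ as a convex combination of extreme points $Y_a$ with positive weights. Then $U_Y\subset U_{Y_a}$, so $H_Y$ is positive definite on $U_Y$. Thus $\mu=1$ by Lemma 2.9(i). This includes (b) with $K=0$.

Under (b) with $K\ne0$, the set $\Lambda$ is a segment $[Y_1,Y_2]$. Lemma 2.11(i) and (ii) give $\mu\le3$, except when $K=\mathbf Re$ and, after relabeling, $H_{Y_1}(e)>0>H_{Y_2}(e)$. In that case $W=Y_2-Y_1$ has $\gamma>0$, and Lemma 2.11(i) and (iii) give $\mu\le3$. ∎

## 3. Multiplicity of Stationary Solutions without Constraint Qualifications

**Theorem 3.1.** *Let $\bar X$ be any stationary solution of $\mathbf{Pro}(f,h)$. Then either $\bar X$ splits infinitely or $\mu\le4$.*

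We first control the infinite branches. Through Proposition 3.5, $g$ is absent and $\Lambda^\infty\ne\emptyset$. Consider the program
$$\mathbf P_1:\qquad\text{minimize } s\quad\text{subject to}\quad G(x)+sI\in S_+(m).$$
If $b\ne0$, let $\mathbf P_2$ be the same program with $x$ restricted to the hypersurface $f(x)=f(0)$, written in a chart. Both programs satisfy MFCQ.

The multiplier set of $\mathbf P_1$ is $\Lambda^\infty$, and its space $N$ is $N_1=\{B\in N:\operatorname{tr}B=0\}$. For $W\in\Lambda^\infty$, taking the trace of $(Au+sI)W=O$ gives $s=0$. Thus at $W$ the program $\mathbf P_1$ has the spaces $K,U_W,T^\pm(E)$ defined by $A$, and the form $H_W^\infty$.

Each $W\in\Lambda^\infty$ is also a multiplier of $\mathbf P_2$, with the same form and with these spaces intersected with $\operatorname{Ker}b$. Note that $K\subset\operatorname{Ker}b$, because $\Lambda\ne\emptyset$.

**Lemma 3.2.** *If $0$ does not split infinitely for $\mathbf P$, then every $W\in\Lambda^\infty$ is tame for $\mathbf P_1$, and for $\mathbf P_2$ when $b\ne0$.*

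*Proof:* Suppose that $W$ is not tame for $\mathbf P_1$. The level in Definition 2.4 is a graph $s=s_j(x)$ with $s_j\to0$ in $C^2$. Restricting the perturbed constraint to it gives $G_j\to G$ in $C^2$. There are infinitely many feasible $x$ near $0$, each with some $Y\in S_+(m)$ near $W$ such that
$$YG_j(x)=O,\qquad DG_j(x)^*Y=0.$$
Choose infinitely many of them with disjoint neighborhoods. In the $i$-th neighborhood add to $G_j$ a bump of $C^2$ norm less than $2^{-i}/j$, whose value at $x$ is $O$ and whose derivative is $u\mapsto\varepsilon_i(Df(x)u)Y$ with $\varepsilon_i>0$. All these points become stationary for the objective $f$, a contradiction.

For $\mathbf P_2$ use coordinates $(\xi,\varphi)$ with $\varphi=f-f(0)$. The same restriction gives a constraint $G(\xi,0)+\delta_j(\xi)$, with $\delta_j\to0$ in $C^2$, and infinitely many points as above. Put
$$G_j=G+\delta_j(\xi)+\varepsilon_j\varphi I.$$
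At these points $DG_j^*Y=(\varepsilon_j\operatorname{tr}Y+o(1))Df$ uniformly, since $A^*W=0$. If $\varepsilon_j\downarrow0$ slowly enough, the coefficient is positive and the points are stationary, again a contradiction. ∎

Under this hypothesis Proposition 2.7 applies to $\mathbf P_1$. Either every extreme point of $\Lambda^\infty$ is uniform without a jump, or the following holds:

(J) $\Lambda^\infty=\{W\}$, $W$ is uniform for $\mathbf P_1$ and jumps at $p$, and $N_1(E)=0$ whenever $\dim E=p+1$.

Under (J), define $c\in U_W$ by $H_W^\infty(c,\cdot)=b$ on $U_W$.

**Lemma 3.3.** *If $d\ge2$, $0$ does not split infinitely, and (J) holds, then $H_W^\infty(c)<0$.*

*Proof:* Let $Z=\operatorname{Ker}W$, so that $0<k<m$. Suppose first that $b=0$ on $U_W$. For every $Y\in\Lambda$, the matrices $Au$ of Lemma 2.6 satisfy $Y\bullet Au=b(u)=0$. Their images span $Z$, so $Z\subset\operatorname{Ker}Y$. Thus $\Lambda$ is unbounded and contains no positive definite matrix, and $\mathbf P$ satisfies (c) by Proposition 2.7.

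Since $N_1(Z)=0$, the map $(u,s)\mapsto Au+sI$ modulo $S(Z)$ is onto. Its kernel is $U_W\ne0$. Therefore $d\ge t(m)-t(k)>t(m-k)$. Take an extreme $Y\in\Lambda$, and apply Lemma 2.5(ii) to $Y+sW$ with $E=Z$. It shows that $H_Y+sH_W^\infty$ is nonsingular on $U_W$ for all $s>0$. For $s=0$ this form is positive definite on $U_W\subset U_Y$. Hence $H_W^\infty\ge0$ on $U_W$, contrary to (J).

So $b\ne0$ on $U_W$. If $W\pm B$ are multipliers of $\mathbf P_2$, then $A^*B\in\mathbf Rb$ and $B\in S(\operatorname{Im}W)$. The latter makes $A^*B$ vanish on $U_W$. Thus $A^*B=0$, so $W\pm B\in\Lambda^\infty$ and $B=O$. Hence $W$ is extreme for $\mathbf P_2$. It is uniform for $\mathbf P_2$ by Lemmas 3.2 and 2.5(ii), and by the nonsingularity of $H_W^\infty$ on $K$.

A jump for $\mathbf P_2$ would give $Z\subset\operatorname{Ker}Y$ as above, and hence $b=0$ on $U_W$. So $H_W^\infty$ is nonsingular of index $i(0)$ on $U_W\cap\operatorname{Ker}b$, the orthogonal complement of $c$ for this form. Its index on $U_W$ is $i(0)+1$, and the assertion follows. ∎

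**Lemma 3.4.** *If (J) holds and $H_W^\infty(c)<0$, then at most one infinite branch has $\operatorname{rank}X>p$.*

*Proof:* Suppose there are two, labeled so that $f(x)\le f(x')$. Write $H=H_W^\infty$, and use Lemma 2.9 with $q=p+1$. We have
$$Y\bullet X'\le Y\bullet X'+Y'\bullet X=-(Y'-Y)\bullet(X'-X).$$
So (3) gives $0\le-B\bullet Aw+\frac12H(w)$ in the limit.

Put $z=w+\beta c$. By (4), $H(z,\cdot)=A^*B$ on $U_W$. Hence
$$0\le-H(z,w)+\tfrac12H(w)=\tfrac12\beta^2H(c)-\tfrac12H(z).$$
Also $z$ is $H$-orthogonal to $T^-(E)$, so by $(*)$ we have $H(z)>0$ unless $z=0$. Therefore $\beta=0$ and $w=z=0$. Then $B\in N_1(E)=0$, a contradiction. ∎

**Proposition 3.5.** *Suppose that $\mathbf P$ satisfies (b), that $\mathbf P_1$ satisfies (a), and that $H_W^\infty(c)<0$ if (J) holds. Then $\mu\le4$.*

*Proof:* Here $\Lambda^\infty=\{W\}$ and $\Lambda=Y_1+\mathbf R_+W$, where $Y_1$ is positive definite on $Z=\operatorname{Ker}W$. If $W$ has no jump, put $p=k$. We divide the branches into four classes.

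1. *Finite, with $X\ne O$.* There is at most one, by Lemma 2.11(i).

2. *Infinite, with $\operatorname{rank}X>p$.* There is at most one by Lemma 3.4, and none if $p=k$.

3. *Infinite, with $1\le\operatorname{rank}X\le p$.* Suppose there are two. By Lemma 2.9, $w\in T^+(E)$ for some $p$-dimensional $E$, $H(w)\le0$, and $w$ is $H$-orthogonal to $K$. So $w=0$ by $(*)$, and (4) gives $B\in\beta Y_1+\mathbf RW$. Since $B$ vanishes on a line of $Z$, we get $\beta=0$. Then $\operatorname{tr}B=0$ gives $B=O$, a contradiction. So there is at most one.

4. *Those with $X=O$.* If $\dim K\ge2$, the forms $H_{Y_1}+sH_W^\infty$ $(s\ge0)$ are definite on $K$ with one sign. So is $H_W^\infty$, being nonsingular there. By Lemma 2.11 this class has at most one member if $\dim K\ne1$, and at most two if $K=\mathbf Re$.

Five branches would therefore require $K=\mathbf Re$, two branches in class 4, and one in each other class. Lemma 2.11(iii) excludes this when $H_W^\infty(e)<0$.

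Suppose $H_W^\infty(e)>0$, so that $i(p)=0$ for $W$. Take $x$ in class 3 and $x'$ in class 4. Since $X'=O$, we have $(Au)W=O$ and $\operatorname{rank}Au\le p$. Hence $H_W^\infty(u)>0$. As $\theta\to0$, (3) gives
$$(f(x')-f(x))/r^2\to+\infty.$$
Now use (3) with the branches exchanged. It shows that this quotient is bounded above if $x'$ is finite, and negative if $x'$ is infinite. This is a contradiction. ∎

It remains to treat dependent equality constraints.

**Lemma 3.6.** *If $g$ is present and $0$ does not split infinitely, then $\mu\le4$.*

*Proof:* Put $Q=D^2g(0)$. We exclude cases by applying Lemma 1.3 after arbitrarily small perturbations. To *release* $G$ means to replace it by $G+\varepsilon I$, so that $\Phi=g$.

The case $d=0$ is trivial. If $d=1$ and $Q\ne0$, a perturbed program has at most two feasible points near $0$. If $d=1$ and $Q=0$, release $G$ and apply Lemma 1.3 with $\theta=0$. So let $d\ge2$.

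*Suppose that $g$ has at least two components.* Release $G$. After a perturbation, $Q(u,u)\ne0$ for some $u$. Choose $\lambda\ne0$ orthogonal to $Q(u,u)$, and a linear form $\omega\ne0$ with $\omega(u)=0$ and $\lambda\cdot Q(u,\cdot)\in\mathbf R\omega$. After adding $\varepsilon\omega(x)Q(u,u)$ to $g$, Lemma 1.3 applies with $\theta=0$. Hence $g$ is scalar.

*Suppose that $m\ge2$.* Fix a unit vector $v$, and put
$$\omega(u)=v^T(Au)v,\qquad T=\operatorname{Ker}\omega,\qquad R(u)=2|(Au)v|^2.$$
After a perturbation, $\omega\ne0$, $R|_T\ne0$, and $Q$ is nonsingular both on $T$ and on the null space of $R|_T$. Add $\varepsilon(I-vv^T)$ to $G$. Then $\Gamma$ has gradient $\omega$, and its Hessian on $T$ is $R_0-R/\varepsilon$, where $R_0=v^TD^2G(0)v$.

For large $\tau_0$ the forms $Q\pm\tau_0R$ are nonsingular on $T$ with different indices. So for small $\varepsilon$ there is $\tau$ with $0<|\tau|<\tau_0$ such that $Q+\tau(\varepsilon R_0-R)$ is singular on $T$. Let $u\ne0$ lie in its null space, and subtract $\tau\varepsilon\omega$ from $g$. Lemma 1.3 applies with $\theta=0$ and $y=(\operatorname{sign}\tau)(\tau\varepsilon,1)$, because $\operatorname{Im}D\Phi=y^\perp$. Hence $m\le1$.

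If $b=0$, release $G$ and put $T=\mathbf R^d$, $H=D^2f(0)$. If $b\ne0$, then $m=1$ and $b=YA$ with $Y>0$; put $T=K$, $H=H_Y$.

*Suppose that $\dim T\ge2$.* After a perturbation, $Q(u,u)\ne0$ for some $u\in T$. Choose $\lambda$ with $(H-\lambda Q)(u,u)=0$. Choose a linear form $\omega$, nonzero on $T$, such that $\omega(u)=0$ and $(H-\lambda Q)(u,\cdot)$ is a multiple of $\omega$ on $T$. Add $\varepsilon\omega$ to $g$ and $\lambda\varepsilon\omega$ to $f$. Then $D\Phi$ is onto, and Lemma 1.3 applies with $\theta=1$.

We are left with $d=2$, $m=1$ and $K=\operatorname{Ker}b=\mathbf Re$. If $Q$ is singular, release $G$ and apply Lemma 1.3 with $\theta=0$ and $u\in\operatorname{Ker}Q$. If $Q(e,e)=0$, replace $g$ by $g-\varepsilon G$ and apply it with $\theta=0$, $y=(\varepsilon,1)$, $u=e$. Hence $\det Q\ne0$ and $Q(e,e)\ne0$.

On the curve $G_j=0$ the function $g_j$ now has nonzero second derivative near $0$, and so at most two zeros. In coordinates $(\xi,f_j)$, a stationary solution with $G_j>0$ satisfies $g_j=\partial_\xi g_j=0$. The equation $\partial_\xi g_j=0$ defines a curve parametrized by $f_j$. Along it $g_j$ has second derivative $\det D^2g_j/\partial_\xi^2g_j\ne0$, and so at most two zeros. Thus $\mu\le4$. ∎

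*Proof of Theorem 3.1:* Pass to $\mathbf P$, and assume that $0$ does not split infinitely. By Theorem 2.3 and Lemma 3.6 we may assume that $g$ is absent, $\Lambda^\infty\ne\emptyset$ and $d\ge1$. Then $\mathbf P_1$ satisfies Condition 2.2.

*Case 1: $d=1$.* The program $\mathbf P_1$ cannot satisfy (b) with $K\ne0$, since this would require $A=0$ and $t(m)=2$. So its multiplicity is at most two.

Between two zeros of $\lambda_{\min}(G_j(x))$ lies a local extremum. There $G_j'(x)$ is not definite on the lowest eigenspace, so $v^TG_j'(x)v=0$ for a unit vector $v$ in that space. This gives a stationary solution of the perturbed $\mathbf P_1$, with multiplier $vv^T$. Hence at most three branches have $X$ singular.

The other branches are zeros of $f_j'$. There is at most one, unless $f'(0)=f''(0)=0$. That possibility is excluded by releasing $G$ and applying Lemma 1.3. Thus $\mu\le4$.

*Case 2: $d\ge2$, $\dim N=1$, and $\Lambda$ contains a positive definite matrix.* Proposition 2.7 and Lemma 3.3 give the hypotheses of Proposition 3.5.

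*Case 3: all other programs with $d\ge2$.* Since $\Lambda$ is unbounded, $\mathbf P$ satisfies (c). We claim that $H_W^\infty$ is positive definite on $K$ for every extreme $W\in\Lambda^\infty$. This is clear if $K=0$, or if $\mathbf P_1$ satisfies (c) or (d).

Otherwise $\dim N\le2$ and $K\ne0$. Also $m\ge2$, since $m=1$ belongs to Case 2. Hence $d\ge t(m)-1>t(m-1)$. By Lemma 2.5(ii) and the last assertion of Proposition 2.7, $H_Y$ is positive definite on $K$ for every singular $Y\in\Lambda$. If $Y\in\Lambda$ is nonsingular, then $\dim N=2$, and $Y$ lies between two singular members of $\Lambda$ on the line $Y+N_1$. So $H_Y$ is positive definite on $K$ throughout $\Lambda$. Letting $s\to\infty$ in $H_{Y+sW}$ gives $H_W^\infty\ge0$ on $K$, and the claim follows by nonsingularity.

Every $Y\in\Lambda$ is a convex combination of extreme points plus $sW$, with $s\ge0$ and $W\in\Lambda^\infty$. If $s>0$, then $U_Y\subset U_W\cap\operatorname{Ker}b$.

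If (J) fails, the claim and convexity show that $H_W^\infty$ is positive definite on $U_W$ for all $W\in\Lambda^\infty$. Every branch then has $H$ positive definite on $U_{\bar Y}$, and $\mu=1$ by Lemma 2.9(i).

If (J) holds, the claim and Lemma 3.3 show that $H_W^\infty$ is positive definite on $U_W\cap\operatorname{Ker}b$. So there is at most one finite branch, by Lemma 2.9(i). Since $i(p)=0$, Lemma 2.9(ii) and (iii) allow at most one infinite branch with $\operatorname{rank}X\le p$. Lemma 3.4 allows at most one other. Thus $\mu\le3$. ∎

**Example 3.7.** The three bounds are attained. By Lemma 1.2 it suffices to give programs $\mathbf P$.

(1) Let $f=-x^2$ and $G=x$. LICQ and (a) hold. After adding $2\varepsilon x$ to $f$, both $0$ and $\varepsilon$ are stationary. Hence $\mu=2$.

(2) Let
$$f=x_3,\qquad G=\begin{pmatrix}x_3+x_1^2&x_2\\x_2&x_3-x_1^2\end{pmatrix}.$$
MFCQ holds, and $\Lambda=\{\operatorname{diag}(s,1-s):0\le s\le1\}$. At both ends $U_Y=K=\mathbf Re_1$ and $H_Y(e_1)=\pm2$, so (b) holds. After replacing $x_1^2$ by $x_1^2-\varepsilon^2$, the points $(\pm\varepsilon,0,0)$ and $(0,0,\varepsilon^2)$ are stationary. Hence $\mu=3$.

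(3) Let
$$f=x_3-x_1^2,\qquad G=\begin{pmatrix}x_3^2-x_1^2&x_2\\x_2&x_3\end{pmatrix}.$$
Here $\Lambda=\{\operatorname{diag}(s,1):s\ge0\}$. At its end point $U_Y=K=\mathbf Re_1$ and $H_Y(e_1)=-2$, so (b) holds. For $W=\operatorname{diag}(1,0)$ we have
$$U_W=\{u_2=0\},\qquad H_W^\infty(u)=2u_1^2-2u_3^2,\qquad c=-e_3/2.$$
Thus Proposition 3.5 gives $\mu\le4$. Replace the upper left entry of $G$ by $(x_3-2\varepsilon)^2-x_1^2-\varepsilon^2$. The following points are then stationary:

| point | multiplier |
|---|---|
| $(0,0,0)$ | $\operatorname{diag}(0,1)$ |
| $(\pm\sqrt3\,\varepsilon,0,0)$ | $\operatorname{diag}(1,1+4\varepsilon)$ |
| $(0,0,3\varepsilon)$ | $\operatorname{diag}(1/(2\varepsilon),0)$ |

Hence $\mu=4$.

## 4. Conclusions

For programs with one semidefinite block and $C^2$ perturbations of $f$ and $h$, the largest finite multiplicity of a stationary solution is two under LICQ, three under MFCQ, and four in general. In particular, a stationary solution that can split into five can split into infinitely many. The orthant example of Section 1 does not conflict with this: when it is written with diagonal matrices, the equations that force diagonality may also be perturbed. That example does show that the bounds must grow when a block structure is kept fixed.

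**Problem 4.1.** Determine the largest finite multiplicity for programs over a product of $q$ positive semidefinite cones. It is at least $2^q$, and it equals $4$ for $q=1$.

## References

[1] C. Bao, C. Ding, F. Feng and J. Li: Stratification for nonlinear semidefinite programming. arXiv:2601.08362 (2026).

[2] J. F. Bonnans and A. Shapiro: *Perturbation Analysis of Optimization Problems* (Springer, New York, 2000).

[3] M. S. Gowda and Y. Song: Some new results for the semidefinite linear complementarity problem. *SIAM Journal on Matrix Analysis and Applications*, **24** (2002) 25-39.

[4] H. Th. Jongen, P. Jonker and F. Twilt: Critical sets in parametric optimization. *Mathematical Programming*, **34** (1986) 333-353.

[5] M. Kojima: Strongly stable stationary solutions in nonlinear programs. In S. M. Robinson (ed.): *Analysis and Computation of Fixed Points* (Academic Press, New York, 1980), 93-138.

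[6] M. Kojima and R. Saigal: On the number of solutions to a class of linear complementarity problems. *Mathematical Programming*, **17** (1979) 136-139.

[7] J. Ma and D. Sun: The Aubin property for generalized equations over $C^2$-cone reducible sets. arXiv:2509.14194 (2025).

[8] T. Matsumoto: On the stability of stationary solutions of nonlinear positive semidefinite programs. *Journal of the Operations Research Society of Japan*, **46** (2003) 22-34.

[9] T. Matsumoto: An algebraic condition equivalent to strong stability of stationary solutions of nonlinear positive semidefinite programs. *SIAM Journal on Optimization*, **16** (2005) 452-470.

[10] K. G. Murty: On the number of solutions to the complementarity problem and spanning properties of complementary cones. *Linear Algebra and its Applications*, **5** (1972) 65-108.

[11] A. Shapiro: First and second order analysis of nonlinear semidefinite programs. *Mathematical Programming*, **77** (1997) 301-320.

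[12] D. Sun: The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications. *Mathematics of Operations Research*, **31** (2006) 761-776.
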